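\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{The best leading constant in oracle inequalities\\ for regression with Rademacher errors is one half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Massart and Rivoirard proved an oracle inequality for model selection in regression with Rademacher errors of known level. Aggregation brings the constant in front of the approximation error down to $1$, and the resulting inequalities are called sharp. We show that in this framework the best constant is $1/2$: it can be reached with a remainder of the usual order, while any smaller constant forces a remainder proportional to the sample size $n$. For every finite or countable collection of linear models we characterize, up to a factor $18$, the remainders which are possible at $1/2$. For one model of dimension $D=o(n)$ with constant leverage we find the exact profile of the transition: at the constant $1/2+\gamma D/n$, the best remainder is $((3/2-\gamma)_++o(1))\sigma^2D$. We also identify the best leading constant for every known bounded error distribution. It lies in $[1/2,1]$, equals $1$ when the errors have a density, and equals $1/2$ only for Rademacher errors.
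\end{abstract}

\section{Introduction}

We work in the regression framework of Massart and Rivoirard \cite{MR}. The observation is the vector
$$Y=f+\sigma\epsilon$$
of $\R^n$, where $f$ is unknown, $\sigma>0$ is known and, unless otherwise stated, the $\epsilon_i$ are independent Rademacher variables. Let $\{S_m,\ m\in\cM\}$ be a nonempty, finite or countable collection of linear subspaces. We write $D_m$ for the dimension of $S_m$, $\Pi_m$ for the orthogonal projection onto it, and $f_m=\Pi_mf$. An estimator $\tilde f$ satisfies an oracle inequality with \emph{leading constant} $c\geq0$ and \emph{remainder} $r$ if
\begin{equation}\label{oracle}
\E_f\|\tilde f-f\|^2\leq\inf_{m\in\cM}\big\{c\,\|f-f_m\|^2+r(m)\big\}\qquad\text{for all }f\in\R^n.
\end{equation}
Given positive weights with $\Sigma=\sum_me^{-x_m}<\infty$, Theorem 6 of \cite{MR} establishes \eqref{oracle} for penalized least squares, with an unspecified $c$ and with $r(m)$ of order $\sigma^2(D_m+x_m+1+\Sigma)$. Theorem 9 of \cite{MR} shows that, for subexponential collections with a largest model, this procedure breaks down when the penalty is $\kappa\sigma^2D_m$ with $\kappa<1$. Both results parallel the Gaussian theory of \cite{BM01,BM07}. The second one is a lower bound for one procedure. We ask which inequalities \eqref{oracle} are possible for any estimator at all.

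The smallest leading constant we know of in the literature, with a remainder of the above order, is $c=1$. It is reached by exponential weights, see \cite{LB} for Gaussian errors and \cite{DT,Dal} for other errors including bounded ones. It is also reached by $Q$-aggregation \cite{Rig,DRZ}, see \cite{Bel} for projection estimators and sub-Gaussian errors. We obtain the following results.

\begin{itemize}
\item Inequality \eqref{oracle} can be achieved with $c=1/2$ and
$$r(m)=\sigma^2\big(13D_m+36(x_m+\log\Sigma)\big).$$
If $c<1/2$, it forces $r(m)\geq(1/2-c)n\sigma^2$ for every $m$ (Theorem \ref{main} and Corollary \ref{kraftcor}).

\item At $c=1/2$, the minimal penalty is a constraint on all estimators. Say that a penalty prevents overfitting if, for every $f$, the minimum of the penalized residual sum of squares has mean at least $n\sigma^2$. A remainder $r$ is possible only if $2r$ prevents overfitting, and it is possible as soon as $r/9$ does. Nothing is assumed on the richness of the collection (Theorem \ref{main}).

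\item For i.i.d.\ errors with a known bounded, centered distribution $\mu$, the role of $1/2$ is played by a constant $c(\mu)$ defined by a one-dimensional problem. Here the upper bound has an extra additive term, which is arbitrarily small (Theorem \ref{bounded}). The Rademacher distribution is the only one for which $c(\mu)=1/2$.

\item For one model of dimension $D=o(n)$ whose projection matrix has a constant diagonal, the transition at $1/2$ takes place in a window of width $D/n$, and we compute its profile. The best remainder is asymptotically $\frac32\sigma^2D$ at $c=\frac12$, and it is $o(\sigma^2D)$ at $c=\frac12+\frac{3D}{2n}$ (Theorem \ref{window}).
\end{itemize}
The gain concerns the approximation error. Our numerical constants in the general remainder are not optimized, and all our estimators use the exact value of $\sigma$.

The origin of the constant $1/2$ is visible for the single model $\{0\}$. The coordinate $f_i$ is one of the two endpoints of $[Y_i-\sigma,Y_i+\sigma]$. Estimate it by the point of this interval which is closest to $0$. The error never exceeds $|f_i|$, and it vanishes for one of the two values of $\epsilon_i$, so the risk is at most $\|f\|^2/2$. Conversely, if $f$ is an independent copy of $\sigma\epsilon$, the Bayes estimator is $Y/2$ and its risk is $\E\|f\|^2/2$. For a general collection the point $0$ must be replaced by a pilot estimator, which depends on $\epsilon_i$. The difficulty is to pay for this dependence in the remainder only. We do so by using a pilot which is a monotone function of the data.

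This pilot is a version of the $Q$-aggregate of \cite{Rig,DRZ}, and the deterministic inequality behind Claim \ref{pilot} follows \cite{DRZ} and \cite[Proposition 3.2]{Bel}. Our condition on penalties is a bound on a penalized offset Rademacher complexity, a notion due to \cite{RS,LRS}. Those papers also use random signs to bound from below the regret with leading constant $1$, in online regression and in regression with a worst-case random design. Characterizing achievable bounds by an average over random signs goes back to Cover \cite{Cov}, for the prediction of binary sequences.

Section 2 is probabilistic and involves no model. It contains the inequalities which improve a pilot estimator coordinate by coordinate. Section 3 is statistical and contains the theorems. It ends with a consequence for functional estimation: the minimax lower bound over Sobolev balls stated in \cite{MR} does not hold for Rademacher errors.

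\section{Improving an estimator under bounded noise}

In this section $\sigma=1$.

\subsection{Clipping and Rademacher variables}

For $y,z\in\R^n$, let $\clip_y(z)$ be the point of the cube $y+[-1,1]^n$ which is closest to $z$. For a function $F$ of $\epsilon\in\{-1,1\}^n$, let $\partial_iF$ be half the difference between its values at $\epsilon_i=1$ and at $\epsilon_i=-1$.

\begin{proposition}\label{clip}
Let $Y=f+\epsilon$ with Rademacher errors, let $G=G(Y)$ be any estimator and let $\tilde f=\clip_Y(G)$. Then
\begin{equation}\label{clip1}
\big(2\,\E\|\tilde f-f\|^2\big)^{1/2}\leq\big(\E\|G-f\|^2\big)^{1/2}+\Big(\sum_{i=1}^n\E(\partial_iG_i)^2\Big)^{1/2}.
\end{equation}
If each $G_i(y)$ is nondecreasing in $y_i$, then also
\begin{equation}\label{clip2}
2\,\E\|\tilde f-f\|^2\leq\E\|G-f\|^2+4\,\E\langle\epsilon,G\rangle.
\end{equation}
\end{proposition}

\begin{proof}
Fix $i$ and write $G_i-f_i=\alpha+\beta\epsilon_i$, where $\alpha$ and $\beta=\partial_iG_i$ do not depend on $\epsilon_i$. Let $\E_i$ denote the average over $\epsilon_i$. Then $\E_i(G_i-f_i)^2=\alpha^2+\beta^2$ and $\E_i(\epsilon_iG_i)=\beta$. The error $\tilde f_i-f_i$ is the projection of $\alpha+\beta$ onto $[0,2]$ if $\epsilon_i=1$, and that of $\alpha-\beta$ onto $[-2,0]$ if $\epsilon_i=-1$. With $q(x)=\min(x_+,2)^2$, this gives
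$$2\,\E_i(\tilde f_i-f_i)^2=q(\beta+|\alpha|)+q(\beta-|\alpha|)\leq q(\beta+|\alpha|)+\beta^2.$$
The right-hand side is at most $(|\alpha|+|\beta|)^2+\beta^2\leq(\sqrt{\alpha^2+\beta^2}+|\beta|)^2$, and \eqref{clip1} follows from Minkowski's inequality. In the monotone case $\beta\geq0$. Since $q$ is $4$-Lipschitz, $q(\beta+|\alpha|)\leq\alpha^2+4\beta$, which gives \eqref{clip2}.
\end{proof}

\subsection{A constant attached to the noise}

For the rest of this section, $\epsilon$ is a real random variable whose distribution $\mu$ has mean $0$, variance $1$ and support in $[-M,M]$. For a bounded random variable $X$ independent of $\epsilon$, set
$$\mmse(X)=\E\big(X-\E[X\mid X+\epsilon]\big)^2=\E\big(\epsilon-\E[\epsilon\mid X+\epsilon]\big)^2.$$
We define
\begin{equation}\label{cmu}
c(\mu)=\sup_X\frac{\mmse(X)}{\Var(X)},
\end{equation}
where the supremum is over all such $X$ which are not constant.

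\begin{proposition}\label{values}
\begin{enumerate}
\item[(a)] If the support of $\mu$ is $\{a,a+d,\dots,a+kd\}$ with $d>0$, and the masses of these points are $p_0,\dots,p_k>0$, then $c(\mu)=1-\min(p_0,p_k)$.
\item[(b)] If $\mu$ has a density, then $c(\mu)=1$.
\item[(c)] One always has $1/2\leq c(\mu)\leq1$, and $c(\mu)=1/2$ if and only if $\mu$ is the Rademacher distribution.
\end{enumerate}
\end{proposition}

\begin{proof}
The bound $c(\mu)\leq1$ is obvious.

(a) We may assume that $X$ is centered. Estimate it from $Y=X+\epsilon$ by the point of $[Y-a-kd,Y-a]$ closest to $0$. This interval contains $X$, so the error is at most $|X|$. The error vanishes if $X\geq0$ and $\epsilon=a+kd$, and also if $X\leq0$ and $\epsilon=a$. This proves the upper bound. If $X$ equals $d$ with probability $s$ and $0$ otherwise, then
$$\frac{\mmse(X)}{\Var(X)}=\sum_{j=1}^k\frac{p_{j-1}p_j}{sp_{j-1}+(1-s)p_j}.$$
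This tends to $1-p_k$ as $s\to0$ and to $1-p_0$ as $s\to1$.

(b) Let $p$ be the density. For the same $X$, with any $d>0$, the ratio is
$$\int\frac{p(y-d)p(y)}{sp(y-d)+(1-s)p(y)}\,dy.$$
By Fatou's lemma as $s\to0$, we get $c(\mu)\geq\int_{\{p>0\}}p(y-d)\,dy$. This tends to $1$ as $d\to0$, by continuity of translations in $L^1$.

(c) Let $X$ have distribution $\mu$, let $Y=X+\epsilon$ and $\Delta=Y/2-X$. By symmetry $\E[\Delta\mid Y]=0$, and $\E[\Delta^2\mid X]=(1+X^2)/4$. Hence $\mmse(X)=1/2$ and $c(\mu)\geq1/2$. By (a), equality holds for the Rademacher distribution.

For any other $\mu$, the number $v=\Var(\epsilon^2)$ is positive. Let $X_s$ have density $1-s(x^2-1)$ with respect to $\mu$, where $s>0$ is so small that this density is at least $1/2$. Put $W=X^2-1$. The mean squared error of the rule $y\mapsto y/2+\delta(y)$ for estimating $X_s$ is
\begin{align*}
\E\big[(1-sW)(\Delta+\delta(Y))^2\big]
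&\geq\E\big[(1-sW)\Delta^2\big]-2s\,\E[W\Delta\,\delta(Y)]+\tfrac12\E\,\delta(Y)^2\\
&\geq\tfrac12-\tfrac{sv}4-2s^2\,\E[W^2\Delta^2].
\end{align*}
On the other hand $\Var(X_s)\leq\E X_s^2=1-sv$. So $\mmse(X_s)>\Var(X_s)/2$ for small $s$.
\end{proof}

By (a) and (b), every value in $[1/2,1]$ occurs.

\subsection{A substitute for clipping}

We need a rule which realizes the constant $c(\mu)$. We use Ky Fan's minimax theorem \cite{Fan} in the following form. If $P$ is a compact convex set, $U$ is a convex set, and $F:P\times U\to\R$ is affine and continuous in the first variable and convex in the second, then $\inf_U\max_PF=\max_P\inf_UF$.

\begin{proposition}\label{dual}
For every $\xi>0$ there is a continuous $u:\R\to[-M,M]$ such that
$$r_u(b):=\E\big(u(b+\epsilon)-\epsilon\big)^2\leq c(\mu)b^2+\xi\qquad\text{for all }b\in\R.$$
\end{proposition}

\begin{proof}
Let $U$ be the set of continuous functions from $\R$ to $[-M,M]$. Let $P$ be the set of probability measures on $[-3M,3M]$, with the weak topology. Each $r_u$ is continuous, so the minimax theorem applies to
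$$F(\pi,u)=\int\big(r_u(b)-c(\mu)b^2\big)\,d\pi(b).$$
Let $X$ have distribution $\pi$. The variable $\E[\epsilon\mid X+\epsilon]$ is an $L^2$ limit of variables $u(X+\epsilon)$ with $u\in U$. Hence $\inf_UF(\pi,\cdot)=\mmse(X)-c(\mu)\E X^2\leq0$. Some $u\in U$ therefore satisfies the required bound on $[-3M,3M]$. Outside this interval, $r_u(b)\leq4M^2\leq b^2/2\leq c(\mu)b^2$.
\end{proof}

We have no control on the regularity of $u$, so we cannot center this rule at a point which moves with $\epsilon$. We center it at a fixed point of the pilot. Given a continuous nondecreasing function $G:\R\to\R$, set
$$T_G(y)=y-u(y-t),$$
where $t$ is the smallest solution of $G(t)=t$ in $[y-4M,y+4M]$. If there is no solution, set $T_G(y)=y$.

\begin{proposition}\label{fixed}
Let $\eta$ be a Rademacher variable independent of $\epsilon$, and let $w=\epsilon+6M\eta$. For every $b\in\R$,
$$\E\big(T_G(b+\epsilon)-b\big)^2\leq c(\mu)\,\E\big[(G(b+w)-b)^2+6M\eta\,G(b+w)\big]+\xi.$$
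\end{proposition}

\begin{proof}
Let $I=[b-5M,b+5M]$, $J=[b-3M,b+3M]$ and $\rho=\max_{t\in I}|G(t)-b|$. We first show that
\begin{equation}\label{rho}
\E\big(T_G(b+\epsilon)-b\big)^2\leq c(\mu)\min(\rho,3M)^2+\xi.
\end{equation}
The left-hand side is always at most $4M^2$, which settles the case $\rho>3M$. If $\rho\leq3M$, then $G$ maps $I$ into $J$. It therefore has fixed points in $I$, and they all lie in $J$. For every value of $\epsilon$, the window $[b+\epsilon-4M,b+\epsilon+4M]$ contains $J$ and is contained in $I$. So the fixed point $t$ used by $T_G$ does not depend on $\epsilon$, and $|t-b|=|G(t)-b|\leq\rho$. The left-hand side of \eqref{rho} equals $r_u(b-t)$, and Proposition \ref{dual} applies.

Now fix $\epsilon$ and write $G(b+w)-b=\alpha+\beta\eta$. We have $I\subseteq[b+\epsilon-6M,b+\epsilon+6M]$ and $G$ is nondecreasing, so $\beta\geq0$ and $\rho\leq|\alpha|+\beta$. It follows that
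$$\min(\rho,3M)^2\leq\alpha^2+6M\beta\leq\E_\eta\big[(G(b+w)-b)^2+6M\eta\,G(b+w)\big].$$
Integrate over $\epsilon$ and use \eqref{rho}.
\end{proof}

\section{Model selection with the best leading constant}

An estimator is a measurable function of $Y$. It may depend on the models, on $\sigma$ and on the error distribution. All statements are homogeneous in $\sigma$, and we take $\sigma=1$ in the proofs. We denote by $\eta$ a vector of $n$ independent Rademacher variables, independent of $\epsilon$.

\subsection{Penalties which prevent overfitting}

With Rademacher errors, the residual sum of squares of the true $f$ is exactly $n\sigma^2$. A mild requirement on a penalty is that the penalized criterion should not do better than this on average.

\begin{definition}
A function $\pen:\cM\to\R_+$ \emph{prevents overfitting} if, for every $f\in\R^n$,
\begin{equation}\label{N}
\E\inf_{m\in\cM}\big\{\|(I-\Pi_m)(f+\sigma\eta)\|^2+\pen(m)\big\}\geq n\sigma^2.
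\end{equation}
\end{definition}

Expanding the square shows that \eqref{N} is the same as
\begin{equation}\label{offset}
\E\sup_{m\in\cM,\ g\in S_m}\big\{2\sigma\langle\eta,g-f\rangle-\|g-f\|^2-\pen(m)\big\}\leq0.
\end{equation}
The property is inherited by larger penalties. Taking $f=0$ shows that it implies $\pen(m)\geq\sigma^2D_m$. Penalties of the classical form have this property, by the standard Gaussian linearization of a square (see for instance \cite{HKZ}).

\begin{proposition}\label{kraft}
If $\Sigma=\sum_me^{-x_m}<\infty$ and $0<\tau<1$, then
$$\pen(m)=\frac{\sigma^2}\tau\Big(D_m\log\frac1{1-\tau}+2(x_m+\log\Sigma)\Big)$$
prevents overfitting.
\end{proposition}

\begin{proof}
Let $b=f-f_m$ and
$$W_m=n-\|(I-\Pi_m)(f+\eta)\|^2=\|\Pi_m\eta\|^2-2\langle\eta,b\rangle-\|b\|^2.$$
Let $Z$ be an independent standard Gaussian vector. Since $\E e^{\langle\eta,x\rangle}\leq e^{\|x\|^2/2}$ and $b\perp S_m$,
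\begin{align*}
\E e^{\tau W_m/2}&=\E\exp\big(\langle\eta,\sqrt\tau\,\Pi_mZ-\tau b\rangle-\tau\|b\|^2/2\big)\\
&\leq\E e^{\tau\|\Pi_mZ\|^2/2}=(1-\tau)^{-D_m/2}.
\end{align*}
Thus $\sum_m\E e^{\tau(W_m-\pen(m))/2}\leq1$. Jensen's inequality gives $\E\sup_m(W_m-\pen(m))\leq0$.
\end{proof}

Consider nested models of dimensions $1,\dots,N$ and a penalty $\sigma^2(\kappa D+C)$. If $\kappa>1$, it prevents overfitting for some $C$ depending only on $\kappa$: take $x_D=aD$, with $\tau$ and then $a$ small. If $\kappa<1$, one needs $C\geq(1-\kappa)N$. So condition \eqref{N} detects the cut-off of \cite{MR}.

The condition can also be much weaker than the one given by weights. For the collection of all coordinate subspaces and $\pen(m)=\kappa\sigma^2D_m$, it reads $\E\min((b+\eta_1)^2,\kappa)\geq1$ for all real $b$. This holds exactly when $\kappa\geq2$, with no logarithmic factor.

\subsection{An oracle inequality and its converse}

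\begin{theorem}\label{main}
Assume that the errors are Rademacher variables. Let $\{S_m,\ m\in\cM\}$ be any finite or countable collection of linear subspaces, and let $\pen:\cM\to\R_+$.
\begin{enumerate}
\item[(i)] If $\pen$ prevents overfitting, there is an estimator $\tilde f$ such that
$$\E_f\|\tilde f-f\|^2\leq\frac12\inf_{m\in\cM}\big\{\|f-f_m\|^2+18\pen(m)\big\}\qquad\text{for all }f\in\R^n.$$
\item[(ii)] If there is an estimator $\tilde f$ such that
$$\E_f\|\tilde f-f\|^2\leq\frac12\inf_{m\in\cM}\big\{\|f-f_m\|^2+\pen(m)\big\}\qquad\text{for all }f\in\R^n,$$
then $\pen$ prevents overfitting.
\item[(iii)] If an estimator satisfies \eqref{oracle}, then for every $m$
$$r(m)\geq\sigma^2\big((\tfrac12-c)n+cD_m\big).$$
\end{enumerate}
\end{theorem}

The estimator in (i) is obtained by clipping the pilot provided by the next claim. We state the claim in a form which will also serve for bounded errors.

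\begin{claim}\label{pilot}
Let $\sigma=1$, let $\pen$ prevent overfitting and let $A>0$. There is a continuous map $G:\R^n\to\R^n$, with $G_i(y)$ nondecreasing in $y_i$, which has the following property. If $(w_i,v_i)$, $1\leq i\leq n$, are independent pairs of bounded centered variables with $|2w_i+v_i|\leq A$, then for all $f$
$$\E\|G(f+w)-f\|^2+\E\langle v,G(f+w)\rangle\leq\inf_{m\in\cM}\Big\{\|f-f_m\|^2+\frac{A^2}2\pen(m)\Big\}.$$
\end{claim}

\begin{proof}
Let $p=(A^2/2)\pen$ and
$$\phi(g)=\tfrac12\|g\|^2+\inf\{p(m):g\in S_m\},$$
with $\inf\emptyset=+\infty$. Let $\Phi$ be the supremum of the affine minorants of $\phi$. It is convex and lower semicontinuous, and $0\leq\Phi\leq\phi$. We can therefore define
$$G(y)=\argmin_{z\in\R^n}\big\{\tfrac12\|z\|^2-2\langle y,z\rangle+\Phi(z)\big\},$$
and $2y-G(y)$ is a subgradient of $\Phi$ at $G(y)$. Monotonicity of the subdifferential gives
$$\|G(y)-G(y')\|^2\leq2\langle y-y',G(y)-G(y')\rangle.$$
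Hence $G$ is Lipschitz and $G_i$ is nondecreasing in $y_i$.

Fix $m$, and put $g=f_m$ and $z=G(f+w)$. The subgradient inequality yields
$$\Phi(z)+\langle2f+2w-z,g-z\rangle\leq\Phi(g)\leq\tfrac12\|g\|^2+p(m).$$
After adding $\langle v,z-g\rangle$ to both sides, this can be rearranged as
$$\|z-f\|^2+\langle v,z-g\rangle\leq\|g-f\|^2+p(m)+\ell(z)-\Phi(z),$$
where $\ell(x)=\langle2w+v,x-g\rangle+\langle x,g\rangle-\frac12\|g\|^2$. The function $\ell-\sup(\ell-\phi)$ is an affine minorant of $\phi$. Therefore $\ell(z)-\Phi(z)\leq\sup(\ell-\phi)=\Psi(2w+v)$, where
$$\Psi(x)=\sup_{m'\in\cM,\ g'\in S_{m'}}\big\{\langle x,g'-g\rangle-\tfrac12\|g'-g\|^2-p(m')\big\}.$$

Since $\E\langle v,g\rangle=0$, it remains to show that $\E\Psi(2w+v)\leq0$. The function $\Psi$ is finite and convex. Among centered variables with values in $[-A,A]$, the variable $A\eta_1$ maximizes the mean of every convex function. Applying this to one coordinate at a time gives $\E\Psi(2w+v)\leq\E\Psi(A\eta)$. The models are invariant under scaling, so the substitution $g'=Ag''$ gives
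$$\Psi(A\eta)=\frac{A^2}2\sup_{m'\in\cM,\ g''\in S_{m'}}\big\{2\langle\eta,g''-g/A\rangle-\|g''-g/A\|^2-\pen(m')\big\}.$$
Its mean is nonpositive, by \eqref{offset} at the point $g/A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For (i), take $G$ from Claim \ref{pilot} with $A=6$, and set $\tilde f=\clip_Y(G(Y))$. Combine \eqref{clip2} with the claim for $w=\epsilon$ and $v=4\epsilon$.

For (ii) and (iii), fix $f_0$ and draw $f=f_0+\eta$. By symmetry $\E[\eta\mid Y]=(\eta+\epsilon)/2$. The average risk of any estimator is therefore at least $\E\|\eta-\epsilon\|^2/4=n/2$. Averaging the inequality in (ii) over $\eta$ gives \eqref{N} at $f_0$. Averaging \eqref{oracle} with $f_0=0$ gives $n/2\leq c(n-D_m)+r(m)$.
\end{proof}

Proposition \ref{kraft} with $\tau=1/2$ now gives the following counterpart of \cite[Theorem 6]{MR}.

\begin{corollary}\label{kraftcor}
With Rademacher errors and $\Sigma=\sum_me^{-x_m}<\infty$, some estimator satisfies, for all $f\in\R^n$,
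$$\E_f\|\tilde f-f\|^2\leq\inf_{m\in\cM}\Big\{\frac12\|f-f_m\|^2+13\sigma^2D_m+36\sigma^2(x_m+\log\Sigma)\Big\}.$$
\end{corollary}

\subsection{Extension to bounded errors}

In \cite{MR} the Rademacher distribution serves as a convenient example of a bounded one. For the leading constant it is the extreme case, as the next theorem and Proposition \ref{values} show. Condition \eqref{N} keeps its meaning here: it is still formulated with the Rademacher vector $\eta$.

\begin{theorem}\label{bounded}
Let the errors be i.i.d.\ with a known distribution $\mu$ which has mean $0$, variance $1$ and support in $[-M,M]$. Let $c(\mu)$ be given by \eqref{cmu}.
\begin{enumerate}
\item[(i)] If $\pen$ prevents overfitting and $\delta>0$, there is an estimator such that, for all $f\in\R^n$,
$$\E_f\|\tilde f-f\|^2\leq c(\mu)\inf_{m\in\cM}\big\{\|f-f_m\|^2+200M^2\pen(m)\big\}+\delta\sigma^2.$$
\item[(ii)] If $0\leq c<c(\mu)$, there is $a>0$, depending only on $c$ and $\mu$, such that \eqref{oracle} implies $r(m)\geq an\sigma^2$ for every $m$.
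\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $u$ from Proposition \ref{dual} with $\xi=\delta/n$, and $G$ from Claim \ref{pilot} with $A=20M$. For $t\in\R$, let $G^{(i)}(t)$ be the value of $G_i$ at the vector obtained from $Y+6M\eta$ by replacing its $i$-th coordinate by $t$. This function is continuous and nondecreasing, and it is independent of $(\epsilon_i,\eta_i)$. Set $\bar f_i=T_{G^{(i)}}(Y_i)$. This is a measurable function of $(Y,\eta)$, because the smallest fixed point in the window, taken as $+\infty$ when there is none, is lower semicontinuous in $Y$.

Apply Proposition \ref{fixed} conditionally on $(\epsilon_j,\eta_j)_{j\neq i}$, and sum over $i$. With $w=\epsilon+6M\eta$ and $v=6M\eta$, we obtain
$$\E\|\bar f-f\|^2\leq c(\mu)\big(\E\|G(f+w)-f\|^2+\E\langle v,G(f+w)\rangle\big)+\delta.$$
Since $|2w_i+v_i|\leq20M$, Claim \ref{pilot} gives the required bound for $\bar f$. By Jensen's inequality it also holds for $\tilde f=\E_\eta\bar f$.

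(ii) Choose a centered bounded $X$ such that $a=\mmse(X)-c\Var(X)>0$. Draw the $f_i$ as independent copies of $X$. The average risk of any estimator is at least $n\mmse(X)$, while $\E\|f-f_m\|^2\leq n\Var(X)$.
\end{proof}

\subsection{Cut-off for the leading constant: the critical window}

We return to Rademacher errors and consider one model $S$ of dimension $D\geq1$, with orthogonal projection $\Pi$. The best remainder at the leading constant $c$ is
$$\mathcal R_S(c)=\inf_{\tilde f}\sup_{f\in\R^n}\big\{\E_f\|\tilde f-f\|^2-c\,\|f-\Pi f\|^2\big\}.$$
With Gaussian errors this quantity would be $\sigma^2D$ for all $c\geq1$, since least squares is minimax on $S$. We say that $S$ has \emph{constant leverage} if $\Pi_{ii}=h:=D/n$ for all $i$. Histograms with bins of equal size have this property, and so do the Fourier models of odd dimension $D<n$ in \cite{MR}. For such a model,
\begin{equation}\label{lev}
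|\Pi_{jk}|\leq h\qquad\text{and}\qquad\sum_k\Pi_{jk}^2=h.
\end{equation}

\begin{theorem}\label{window}
Assume that the errors are Rademacher variables. For every $\gamma\in\R$ there are constants $C_\gamma,h_\gamma>0$ such that every model with constant leverage $h=D/n\leq h_\gamma$ satisfies
$$\Big|\frac{\mathcal R_S(\frac12+\gamma h)}{\sigma^2D}-\Big(\frac32-\gamma\Big)_+\Big|\leq C_\gamma\sqrt h.$$
\end{theorem}

We split the proof into a lower bound and an upper bound. The prior used for Theorem \ref{main} would give only $\frac12-\gamma$. The missing term comes from giving the random signs a small unknown mean close to $S$, which has to be estimated from half of the coordinates.

\begin{claim}\label{lower}
Let $\sigma=1$, let $S$ have constant leverage $h$ and let $0\leq c\leq1$. For some $\theta\in[1-\sqrt h,1]$,
$$\mathcal R_S(c)\geq\theta\Big(\frac n2-c(n-D)\Big)+\frac{e^{-\sqrt h}}{1+2\sqrt h}\,D-\frac{\sqrt h}2\,D.$$
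\end{claim}

\begin{proof}
Let $v_1,\dots,v_n\in\R^D$ be the rows of a matrix whose columns form an orthonormal basis of $S$. Then $\|v_i\|^2=h$ and $\sum_iv_iv_i^\top=I_D$. Draw $\zeta\sim N(0,h^{-1/2}I_D)$ and put $z_i=\langle v_i,\zeta\rangle$, so that $z\in S$ and $z_i$ is a centered Gaussian variable with variance $\sqrt h$. Given $\zeta$, draw independent signs $f_i\in\{-1,1\}$ with means $\sin z_i$. Their conditional variances are $\cos^2z_i$, and we set $\theta=\E\cos^2z_i\geq1-\sqrt h$. Since $z\in S$ and $|\sin x-x|\leq|x|^3/6$,
\begin{equation}\label{bias}
\E\|f-\Pi f\|^2\leq(n-D)\theta+\sum_i\E(\sin z_i-z_i)^2\leq(n-D)\theta+\frac{15}{36}\sqrt h\,D.
\end{equation}

The set $J=\{j:Y_j=0\}=\{j:\epsilon_j=-f_j\}$ is uniformly distributed and independent of $(\zeta,f)$. Observing $Y$ amounts to observing $J$ and $(f_j)_{j\notin J}$. Fix $i$, and let $\E'$ denote expectation given $i\in J$. On this event $f_i$ and $Y$ are independent given $\zeta$, so any estimator satisfies
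$$\E'(\tilde f_i-f_i)^2=\theta+\E'(\tilde f_i-\sin z_i)^2.$$
We bound the last term by the argument of the van Trees inequality \cite{GL}. Given $i\in J$, the joint density of $(\zeta,Y)$ is proportional to
$$e^{-\sqrt h\,\|\zeta\|^2/2}\prod_{j\notin J}\frac{1+f_j\sin z_j}2.$$
Its logarithmic derivative with respect to $\zeta$, in the unit direction $e=v_i/\sqrt h$, is
$$L=-\sqrt h\,\langle e,\zeta\rangle+\sum_{j\notin J}\langle v_j,e\rangle\frac{f_j\cos z_j}{1+f_j\sin z_j}.$$
Given $(\zeta,J)$, the fractions are almost surely independent, centered and of variance $1$. Hence
$$\E'L^2=\sqrt h+\frac12\sum_{j\neq i}\langle v_j,e\rangle^2\leq\sqrt h+\frac12.$$
The observation takes finitely many values, and integration by parts in $\zeta$ gives
$$\E'\big[(\tilde f_i-\sin z_i)L\big]=\sqrt h\,\E\cos z_i=\sqrt h\,e^{-\sqrt h/2}.$$
By the Cauchy--Schwarz inequality, $\E'(\tilde f_i-\sin z_i)^2\geq2he^{-\sqrt h}/(1+2\sqrt h)$. The event $i\in J$ has probability $1/2$, so summing over $i$ yields
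$$\E\|\tilde f-f\|^2\geq\frac{n\theta}2+\frac{e^{-\sqrt h}}{1+2\sqrt h}\,D.$$
It remains to subtract $c$ times \eqref{bias}.
\end{proof}

For the upper bound we first fold the data around a preliminary fit. This produces new observations of $f$ whose noise level is roughly the error of that fit. We then project and clip.

\begin{claim}\label{upper}
Let $\sigma=1$ and let $S$ have constant leverage $h\leq1/2$. There is an estimator $\check f$ such that for all $f$, with $B=\|f-\Pi f\|^2$ and an absolute constant $C$,
$$\E_f\|\check f-f\|^2\leq\frac{1+3h}2\,B+C\big(h^2B+h\sqrt{BD}+hD\big).$$
\end{claim}

\begin{proof}
Define the smoothed triangle wave
$$s(x)=\frac1{2\sqrt h}\int_{-\sqrt h}^{\sqrt h}\dist(x+t,4\mathbb Z)\,dt.$$
It satisfies $s(x)+s(x-2)=2$ and $s(x)^2\leq x^2+h$. Moreover $|s'|\leq1$, and $s'$ is $h^{-1/2}$-Lipschitz. Set
$$g_j=\frac1{1-h}\sum_{k\neq j}\Pi_{jk}Y_k,\qquad Y'_j=Y_j-1+s(Y_j-g_j-1),$$
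and then $H=\Pi Y'$ and $\check f=\clip_Y(H)$.

Let $b=f-\Pi f$. The variable
$$s_j:=s(f_j-g_j)=s\Big(\frac{b_j-\sum_{k\neq j}\Pi_{jk}\epsilon_k}{1-h}\Big)$$
does not depend on $\epsilon_j$. Checking the two values of $\epsilon_j$ shows that
$$Y'_j=f_j+\epsilon_js_j.$$
Since $h\leq1/2$, we have $(1-h)^{-2}\leq1+6h\leq4$, and \eqref{lev} gives
$$V:=\sum_j\E s_j^2\leq\frac{B+D}{(1-h)^2}+D\leq(1+6h)B+5D.$$
For distinct $i,j,k$, the bounds on $s'$ give
\begin{equation}\label{diff}
|\partial_ks_j|\leq2|\Pi_{jk}|,\qquad|\partial_k\partial_is_j|\leq4h^{-1/2}|\Pi_{jk}\Pi_{ij}|.
\end{equation}
We shall also use the following identity, obtained by expanding in $\epsilon_j$ and $\epsilon_k$. If $j\neq k$, $F$ does not depend on $\epsilon_j$ and $F'$ does not depend on $\epsilon_k$, then
\begin{equation}\label{ibp}
\E[\epsilon_jF\,\epsilon_kF']=\E[\partial_kF\,\partial_jF'].
\end{equation}

We now bound the two terms in \eqref{clip1}. By Pythagoras' theorem, \eqref{ibp}, \eqref{diff} and \eqref{lev},
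\begin{align*}
a^2:=\E\|H-f\|^2&=B+hV+\sum_{j\neq k}\Pi_{jk}\,\E[\partial_ks_j\,\partial_js_k]\\
&\leq B+hV+4hD\leq(1+h+6h^2)B+9hD.
\end{align*}
In particular $a\leq(1+2h)\sqrt B+3\sqrt{hD}$. Next, $\partial_iH_i=hs_i+\Gamma_i$ with $\Gamma_i=\sum_{j\neq i}\Pi_{ij}\epsilon_j\partial_is_j$. The same three relations give
$$\E\Gamma_i^2\leq4\sum_j\Pi_{ij}^4+\frac{16}h\sum_{j,k}\Pi_{ij}^2\Pi_{ik}^2\Pi_{jk}^2\leq20h^3.$$
Therefore
$$d:=\Big(\sum_i\E(\partial_iH_i)^2\Big)^{1/2}\leq h\sqrt V+h\sqrt{20D}\leq h\big((1+3h)\sqrt B+7\sqrt D\big).$$
By \eqref{clip1}, the risk of $\check f$ is at most $(a^2+2ad+d^2)/2$. Up to absolute multiples of $h^2B+h\sqrt{BD}+hD$, the terms $a^2$, $2ad$ and $d^2$ are bounded by $(1+h)B$, $2hB$ and $0$ respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{window}]
Let $c=\frac12+\gamma h$, which belongs to $[0,1]$ for small $h$. We have $n/2-c(n-D)=(\frac12-\gamma(1-h))D$. Claim \ref{lower} then gives $\mathcal R_S(c)\geq(\frac32-\gamma-C_\gamma\sqrt h)D$. Taking $f=0$ shows that $\mathcal R_S(c)\geq0$. This proves the lower bound.

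Since $2h\sqrt{BD}\leq h^{3/2}B+\sqrt h\,D$, Claim \ref{upper} gives an absolute constant $C'$ such that
$$\E_f\|\check f-f\|^2\leq c_1B+C'\sqrt h\,D,\qquad c_1=\tfrac12+\tfrac32h+C'h^{3/2}.$$
The linear estimator $(Y+\Pi Y)/2$ has risk $(B+n+3D)/4$. Let
$$\lambda=4(c_1-c)_+=4h\big(\tfrac32-\gamma+C'\sqrt h\big)_+,$$
which is at most $1$ for small $h$. By convexity, and because $c_1\geq1/2$, the risk of $(1-\lambda)\check f+\lambda(Y+\Pi Y)/2$ is at most
$$\Big(c_1-\frac\lambda4\Big)B+C'\sqrt h\,D+\frac\lambda4(n+3D).$$
Here $c_1-\lambda/4\leq c$, and the last term equals $(\frac32-\gamma+C'\sqrt h)_+(1+3h)D$. This proves the upper bound.
\end{proof}

\noindent\textbf{Comment.} For a single model, the penalty $\sigma^2D$ prevents overfitting. Theorem \ref{window} with $\gamma=0$ therefore shows that the factor $18$ in Theorem \ref{main} cannot be replaced by a number smaller than $3$. We do not know the best factor.

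\subsection{A consequence for functional estimation}

Consider the model $Y_k=f(k/n)+\sigma\epsilon_k$, $1\leq k\leq n$, with Rademacher errors, and the periodic Sobolev balls $W^{per}(\alpha,R)$ of \cite{MR}, with $\alpha\geq1$ an integer. Theorem 12 of \cite{MR} bounds the squared $\mathbb L_2$ risk of penalized least squares on these balls by a multiple of $n^{-2\alpha/(2\alpha+1)}$. The text after it states, without proof, a matching minimax lower bound. Irregular error distributions are known to allow faster rates than the Gaussian one (see for instance \cite{BBS}), and Claim \ref{upper} shows that this happens here.

All these balls are contained in $W^{per}(1,R)$. Let $f$ belong to this ball, and let $\theta_j$ be its coefficients in the trigonometric basis $(\phi_j)$. Let $S$ be spanned by the sampled functions $\phi_1,\dots,\phi_D$, where $D$ is odd and of order $\sqrt n$, and $n$ is large. The functions $\phi_1,\dots,\phi_{n-1}$ are orthonormal for the empirical scalar product, so
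$$\frac Bn\leq2\sum_{j>D}\theta_j^2+4\Big(\sum_{j\geq n}|\theta_j|\Big)^2\leq CR^2\big(D^{-2}+n^{-1}\big).$$
Claim \ref{upper} gives $\E_f\|\check f-f\|^2\leq C(B+\sigma^2D^2/n)$ for the vector of sampled values, with $C$ again an absolute constant. Extend $\check f$ to a step function, equal to $\check f_k$ on $((k-1)/n,k/n]$. The step function built in the same way from $f$ is within $R/n$ of $f$ in $\mathbb L_2$. Hence
$$\sup_{f\in W^{per}(1,R)}\E_f\|\check f-f\|_{\mathbb L_2}^2=O\Big(\frac{R^2+\sigma^2}n\Big),$$
which is $o(n^{-2\alpha/(2\alpha+1)})$ for every $\alpha\geq1$. The upper bound of \cite{MR} is unaffected, but its rate is not the minimax one for Rademacher errors. We do not claim that $1/n$ is the minimax rate either.

\end{document}
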